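# The Sample Cost of Online Credit Assignment: Every Learning Rule Needs Cubic Memory to Match Backpropagation Through Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network with $O(n)$ units can be trained by backpropagation through time, which stores the input sequence, or by real-time recurrent learning, which stores $O(n^3)$ sensitivities. A long line of work seeks an online rule that learns equally well with $O(n^2)$ memory, the size of the weights. We prove that no such rule exists for general recurrent networks, whether or not it is based on gradients. We exhibit a ReLU network with one output and one trainable $n\times n$ weight block on which an optimal learner with $M$ bits of working memory needs

$$
\Theta\!\left(\frac{n^3}{M}\cdot n^2\Big(\log\frac1\epsilon+\frac{\sigma^2}{\epsilon}\Big)\right)
$$

sequences to reach squared error $\epsilon$. This holds for $n\log(n/\epsilon)\lesssim M\le n^3$ and every label noise level $\sigma\ge0$. Stochastic gradient descent with exact gradients needs a factor $n^3/M$ fewer sequences, up to constants. The lower bound allows unlimited computation, exact labels, and unlimited storage between sequences. Its proof tracks the concave envelope of an entropy–variance potential, which gives the sharp exponential rate even without label noise.

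## 1 Introduction

To learn from an error, a recurrent network must relate it to inputs that arrived much earlier. There are two classical methods. Backpropagation through time (BPTT) records a sequence of length $T$ and traverses it backward, using $O(nT)$ numbers for $n$ units (Werbos, 1990). Real-time recurrent learning (RTRL) runs forward only and maintains the derivative of every unit with respect to every weight, using $O(n^3)$ numbers (Williams and Zipser, 1989). On long sequences, both use far more memory than the $O(n^2)$ weights being trained.

Many online rules reduce the memory to $O(n^2)$, through random sketches, sparse approximations or eligibility traces (Marschall et al., 2020). Some match exact gradients in experiments while discarding almost all of the sensitivities (Shalev-Merin, 2026). Finding a generally effective online rule without the cost of BPTT or RTRL remains a stated open problem (Schlegel et al., Section 6). Showing that gradients are expensive to compute would not resolve it, because a learner need not compute or approximate any gradient.

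In this work, we bound the number of training sequences needed by an *arbitrary* online learner. The only restriction is that it carries at most $M$ bits from one time step to the next while reading a sequence. Our result is a worst-case statement about an explicit ReLU network. It rules out a general guarantee, and it is compatible with cheap rules working well on particular tasks.

We address three questions:

1. Can an online rule with memory proportional to the number of weights be as sample-efficient as BPTT?
2. If not, how many more samples does a given memory budget cost?
3. Does this cost disappear with exact labels or a good initialization?

We show that (1) matching BPTT up to a constant factor requires $\Omega(\min\{nT,n^3\})$ bits, the smaller of the two classical memory costs up to word size. (2) On our task, a smaller budget $M$ multiplies the sample size by order $\min\{nT,n^3\}/M$, and a simple learner attains this factor. (3) The same factor is paid for every additional digit of accuracy, even with exact labels and arbitrarily close to the target.

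The noiseless case is the main technical difficulty. A learner can subtract its own prediction from the label, so the effective noise shrinks as it learns. It can also adapt what it stores to its posterior, and for some posteriors a few stored bits are very informative. We construct a potential that decreases slowly at *every* posterior, including these.

## 2 Related Work

**Online recurrent learning.** Unbiased approximations of RTRL include UORO (Tallec and Ollivier, 2018) and Kronecker-factored RTRL (Mujika et al., 2018). Benzing et al. (2019) find a minimum-variance approximation within a class of Kronecker sums. Biased local rules include RFLO (Murray, 2019) and e-prop (Bellec et al., 2020). Exact online gradients are cheap within one diagonal recurrent layer (Zucchet et al., 2023), but carrying them across layers remains a challenge (Farr et al., 2026). Werfel et al. (2005) compare the learning curves of gradient and perturbation rules in linear feedforward networks. These works study specific algorithms or families of estimators.

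**Learning with bounded memory or communication.** Memory–sample lower bounds are known for sparse regression (Steinhardt and Duchi, 2015) and parity (Raz, 2016). For Gaussian regression in dimension $p$ with negligible noise, Sharan et al. (2019) show that subquadratic memory forces $\Omega(p\log\log(1/\epsilon))$ samples. A recent preprint obtains $\Omega(p\log(1/\epsilon))$ for exact labels (OpenAI, 2026). In that model the learner sees a whole labeled example at once. Ordinary stochastic gradient descent is therefore admissible, and the bounds cannot separate it from another learner.

Communication lower bounds for estimation are closer to our noisy case (Zhang et al., 2013; Barnes et al., 2020), especially when features and labels are held by different parties (Hadar et al., 2019). Their rates are polynomial in the accuracy and rely on statistical noise. They do not give the geometric rate of noiseless learning.

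To our knowledge, no earlier result separates all small-memory online rules from BPTT in sample complexity.

## 3 Problem Setup

We consider ReLU recurrent networks

$$
h_t=\operatorname{relu}(Ah_{t-1}+Bu_t),\qquad h_0=0,
$$

with a linear readout of the final state. An *episode* is an input sequence $u_1,\dots,u_T$ followed by a label $z\in\mathbb R^d$. The label is the output of a target network plus independent $\mathsf N(0,\sigma^2I_d)$ noise, where $\sigma=0$ is allowed. Episodes are independent given the target. Logarithms are natural.

**Online learners.** An *$M$-bit learner* has a working memory $Q_t\in\{0,1\}^M$ and an unlimited record $\mathcal R$, which initially holds an independent random seed. During an episode the record is read-only, and

$$
Q_0=0,\qquad Q_t=F_t(Q_{t-1},u_t,\mathcal R)
$$

for arbitrary measurable maps $F_t$. When the episode ends, $(Q_T,T,z)$ is appended to the record, with $z$ in infinite precision. After $N$ episodes, the learner outputs any measurable function of its record.

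This includes every streaming algorithm whose entire state fits in $M$ bits. Weights and optimizer variables that change only between episodes are functions of the record, so they are not charged.

**The learning task.** Fix integers $n\ge4$ and $1\le d\le m\le n$, and put $p=n^2$. The network has inputs $u_t=(x_t,s_t,o_t)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ and $n+1+2m\le 3n+1$ hidden units:

$$
\begin{aligned}
g_t&=\operatorname{relu}(\Theta x_t+s_t)\in\mathbb R^n,\qquad \omega_t=\operatorname{relu}(o_t)\in\mathbb R,\\
\ell_t^{\pm}&=\operatorname{relu}\Big(\pm\big[\Pi(\ell^+_{t-1}-\ell^-_{t-1})+(\mathbf 1^{\mathsf T}g_{t-1}-\omega_{t-1})e_m\big]\Big)\in\mathbb R^m .
\end{aligned}
\tag{3.1}
$$

Here $\Pi e_a=e_{a-1}$ is the cyclic shift, with indices modulo $m$. The output is the first $d$ coordinates of $\ell_T^+-\ell_T^-$. Only $\Theta\in\mathbb R^{n\times n}$ is unknown. We write $\theta\in\mathbb R^p$ for the concatenation of its rows and assume $\|\theta\|\le1$.

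At time $t=(b-1)m+a$, with $b\in[n]$ and $a\in[m]$, the input is drawn independently as

$$
x_t\sim\mathsf N(0,I_n),\qquad o_t=\|x_t\|,\qquad s_t=\|x_t\|(2e_b-\mathbf 1).
$$

These $nm$ steps are followed by $1+J$ zero inputs, where $J$ is independent and uniform on $\{0,\dots,m-1\}$. Thus $T\le(n+1)m$.

**Proposition 3.1.** *Let $X\in\mathbb R^{m\times p}$ have as its $a$-th row the concatenation of $x_a,x_{m+a},\dots,x_{(n-1)m+a}$. Let $\mathcal A=(J+1,\dots,J+d)$ modulo $m$. Then $X$ has independent standard Gaussian entries, and for every $\|\theta\|\le1$ the label is*

$$
z=(X\theta)_{\mathcal A}+\sigma\xi,\qquad \xi\sim\mathsf N(0,I_d).
\tag{3.2}
$$

The training loss is therefore convex and perfectly conditioned in expectation. The only obstacle is that the sensitivity matrix $X$ has gone by when the label arrives.

We call a learner *$\epsilon$-accurate* on a set if, for every $\theta$ in that set, its output satisfies $\|\hat\theta-\theta\|^2\le\epsilon$ with probability at least $1/2$. The default set is the unit ball.

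**Remark 3.2.** Allowing a predictor of another form does not help. The map $\theta\mapsto(X\theta)_{\mathcal A}/\sqrt d$ is a linear isometry into $L^2$. Projecting a predictor onto its range gives a parameter estimate whose squared error is at most the predictor's excess risk per output.

## 4 Analysis of Gradient-Based Learners

For $0<\epsilon\le1/e$, define the benchmark

$$
N_\star(\epsilon)=\frac{n^2}{d}\Big(\log\frac1\epsilon+\frac{\sigma^2}{\epsilon}\Big).
$$

Throughout, $c$, $C$ and $C_1$ denote positive absolute constants, which we do not optimize.

**Theorem 4.1.** *Projected stochastic gradient descent on the squared loss, with one exact gradient per episode, is $\epsilon$-accurate after at most $CN_\star(\epsilon)$ episodes.*

Either BPTT or RTRL supplies these gradients. Our next theorem treats a learner that keeps only the signs of a random subset of the columns of $X$. The subsampling idea comes from attribute-efficient regression (Cesa-Bianchi et al., 2011; Hazan and Koren, 2012) and directional gradient descent (Silver et al., 2022).

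**Theorem 4.2.** *If $Cm\log(n/\epsilon)\le M\le mn^2$, there is an $M$-bit learner that is $\epsilon$-accurate after at most*

$$
C\,\frac{mn^2}{M}\,N_\star(\epsilon)
$$

*episodes.*

**Remark 4.3.** Column subsampling applies to any differentiable recurrent network with $O(n)$ units and $p$ trainable weights. Propagating $k$ random sensitivity columns takes $O(nk)$ numbers. After rescaling, it gives an unbiased gradient whose second moment is larger by a factor $p/k$. Hence any guarantee for stochastic gradient descent that is linear in a second-moment bound loses at most this factor.

## 5 Analysis of Arbitrary Online Learners

We first state a local lower bound, in which the learner is told a small ball containing the target.

**Theorem 5.1.** *Let $\mathcal B\subset\mathbb R^p$ be the ball of radius $0<R\le1/4$ around a point of norm $3/4$. Put*

$$
\delta=C_1\,\frac dp\Big(1+\frac Mm\Big)\min\Big\{1,\frac{2R^2}{\sigma^2}\Big\},
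\tag{5.1}
$$

*where the minimum is $1$ if $\sigma=0$. Every $M$-bit learner that uses $N$ episodes satisfies the following.*

*(i) Its worst-case error obeys*

$$
\sup_{\theta\in\mathcal B}\mathbb E\|\hat\theta-\theta\|^2\ge\frac{R^2}{800}\exp\Big(-\frac{4N\delta}{p}\Big).
$$

*(ii) If it is $\epsilon$-accurate on $\mathcal B$ for some $0<\epsilon\le R^2$, then*

$$
N\delta\ge\frac p8\Big(\log\frac{R^2}{\epsilon}-16\Big).
$$

Applying this theorem at two radii gives our main result, which matches Theorem 4.2 up to an absolute constant.

**Theorem 5.2.** *There is an absolute constant $\epsilon_0>0$ such that, for all $M\ge0$, $\sigma\ge0$ and $0<\epsilon\le\epsilon_0$, every $\epsilon$-accurate $M$-bit learner uses*

$$
N\ge c\,\frac{mn^2}{M+m}\,N_\star(\epsilon)
$$

*episodes.*

### 5.1 The Price of Memory

Given a length budget $T\ge n+1$, choose $m=\min\{n,\lfloor T/(n+1)\rfloor\}$. Then $mn^2\ge\min\{n^3,nT/4\}$, and Theorems 4.1 and 5.2 give the following.

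**Corollary 5.3.** *For every $n\ge4$ and $T\ge n+1$, there is a task with at most $3n+1$ ReLU units and sequences of length at most $T$ with the following property. For all $\sigma\ge0$ and $\epsilon\le\epsilon_0$, every $\epsilon$-accurate $M$-bit learner needs*

$$
\Omega\!\left(\frac{\min\{nT,n^3\}}{M+n}\right)
$$

*times as many episodes as stochastic gradient descent with BPTT or RTRL.*

On long sequences, any rule that stores $O(n^2)$ words is thus slower by a factor of order $n$ divided by the word length. This holds for one scalar label per episode ($d=1$) and also when all $m$ stored values are labeled ($d=m$).

> **Insight 1:** Abandoning gradients does not avoid the memory cost of BPTT and RTRL. In the worst case, saving a factor in memory costs the same factor in data.

The recurrence in (3.1) is effectively linear, time-invariant and known, and it is diagonal in the Fourier basis. The lower bound therefore already applies to one trainable ReLU layer placed below a fixed complex-diagonal recurrence.

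### 5.2 Exact Labels and Cumulative Loss

For $\sigma=0$, the exponent in Theorem 5.1(i) does not depend on $R$. Starting closer to the target does not improve the rate at which the error can contract. The separation also appears in the loss incurred during learning.

**Proposition 5.4.** *Let $\sigma=0$. Suppose that an $M$-bit learner predicts each label $z_i$ by some $\hat z_i$, which may depend on its record and on the entire current input sequence. For some $\|\theta\|\le1$,*

$$
\frac1d\sum_{i=1}^N\mathbb E\|\hat z_i-z_i\|^2\ge c\min\Big\{N,\ \frac{mn^2}{M+m}\cdot\frac{n^2}{d}\Big\}.
$$

*For stochastic gradient descent with exact gradients and a suitable constant step, the left side is at most $3n^2/d$ for every $N$ and $\theta$.*

> **Insight 2:** Exact labels and a good initialization do not remove the penalty. It is paid again each time the error is reduced by a large constant factor.

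### 5.3 A Potential That Decreases Slowly

We now state the three lemmas behind Theorem 5.1. Fix $r>0$ with $(p+1)r^2\le R^2$. Let $\mathcal C$ be a maximal subset of $\mathcal B$ whose points are at distance at least $2r$ from each other. For a distribution $\nu$ on $\mathcal C$, write $H(\nu)$ for its entropy and define

$$
v(\nu)=\mathbb E_\nu\|\theta-\mathbb E_\nu\theta\|^2,\qquad
w(\nu)=v(\nu)+r^2,\qquad
\Psi(\nu)=H(\nu)-\frac p4\log\frac{w(\nu)}{r^2}.
$$

Put $\psi_0=\frac p4\log(25p)$ and $\Psi^+=\max\{\Psi,\psi_0\}$. Our potential is the concave envelope

$$
\overline\Psi(\nu)=\max\Big\{\sum_s\lambda_s\Psi^+(\nu_s):\ \nu=\sum_s\lambda_s\nu_s\Big\},
$$

where the maximum is over finite convex combinations.

Call $\nu$ *regular* if $w(\nu)\ge pr^2$ and $\sum_s\lambda_s\Psi(\nu_s)\le\Psi(\nu)$ for every such decomposition. At a regular distribution, no side information can reduce the variance without a proportionate cost in entropy. This forces concentration.

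**Lemma 5.5.** *Let $\nu$ be regular, with mean $\mu$ and $w=w(\nu)$. Put*

$$
U=\frac{\theta-\mu}{\sqrt w},\qquad Y=\frac{\|\theta-\mu\|^2+r^2}{w},\qquad \phi(y)=y-1-\log y.
$$

*For every $t>0$ and every $f\in\mathbb R^p$ with $\|f\|\le1$,*

$$
\nu\big(\phi(Y)\ge t\big)\le2e^{-pt/4},\qquad
\nu\big(|\langle U,f\rangle|\ge t,\ Y\le2\big)\le2e^{-pt^2/8}.
$$

So $\theta$ lies in a thin shell around its mean and has no preferred direction. A short summary of $X$ then says little about how the label depends on $\theta$.

**Lemma 5.6.** *Let $\theta$ have a regular distribution, independently of $(X,J,\xi)$. Let $Q$ be any measurable function of $X$ with at most $2^M$ values, and let $z$ be as in (3.2). Then $I(\theta;Q,J,z)\le\delta$.*

The learner's posterior need not be regular. The envelope lets us use this bound anyway.

**Lemma 5.7.** *Suppose that a channel $\theta\mapsto O$ satisfies $I(\theta;O)\le\delta'$ under every regular prior, where $\delta'\ge0$. Then for every prior $\nu$ on $\mathcal C$, the posterior $\nu_O$ satisfies*

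$$
\mathbb E\,\overline\Psi(\nu_O)\ge\overline\Psi(\nu)-\delta'.
$$

Concavification over posteriors goes back to Aumann and Maschler (1995). Revealing side information to obtain well-behaved conditional laws also underlies the pinning lemma (Montanari, 2008), density-restoring partitions (Göös et al., 2017) and stochastic localization (Eldan, 2020). Here the side information is paid for by the logarithmic variance term, so one argument covers all scales of accuracy.

## 6 Conclusion

In the worst case over recurrent networks, every online rule needs $\Omega(\min\{nT,n^3\})$ bits to match the sample efficiency of exact gradients. On our task, the product of memory and sample size is determined up to an absolute constant below this threshold, at every noise level.

The construction uses ReLU gates and Gaussian inputs, and it measures memory in bits. We do not establish the same penalty for typical random networks or for smooth activations. Our results show that a guarantee for a cheap online rule must use structure in the task, or an additional resource such as replay of the inputs or supervision of intermediate states.

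---

## Appendix A. Proofs of the Construction and the Upper Bounds

### A.1 Proof of Proposition 3.1

Since $\|\Theta\|_F\le1$, every coordinate of $\Theta x_t$ has absolute value at most $\|x_t\|$. At time $t=(b-1)m+a$ this gives

$$
g_t=\big((\Theta x_t)_b+\|x_t\|\big)e_b,\qquad \mathbf 1^{\mathsf T}g_t-\omega_t=(\Theta x_t)_b.
$$

Put $\ell_t=\ell_t^+-\ell_t^-$. Then $\ell_1=0$, and $\ell_{t+1}=\Pi\ell_t+(\Theta x_t)_b\,e_m$ for $1\le t\le nm$. Since $\Pi^{nm-t}e_m=e_a$, we obtain $\ell_{nm+1}=X\theta$.

Each remaining step only applies $\Pi$, so $(\ell_T)_a=(X\theta)_{a+J}$. The entries of $X$ are distinct coordinates of the independent vectors $x_t$. ∎

### A.2 Proof of Theorems 4.1 and 4.2

**The $M$-bit learner.** Set

$$
k=\lfloor M/(2m)\rfloor,\qquad K=\sqrt{2\log(4mp)},\qquad \delta_0=\sqrt{\epsilon/n}.
$$

The learner maintains an estimate $\hat\theta$ in the unit ball, initially zero and changed only between episodes. Before each episode, it uses its seed to choose a uniformly random set $\mathcal S\subset[p]$ of size $k$. While reading, it stores three things:

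- A flag that is raised as soon as an entry of $X$ exceeds $K$ in absolute value. A flagged episode is discarded.
- The signs of $X_{aj}$ for $a\in[m]$ and $j\in\mathcal S$. These take at most $M/2$ bits.
- Counters $\hat y_1,\dots,\hat y_m$. At time $(b-1)m+a$, it adds to $\hat y_a$ an independent unbiased rounding of $(\hat\Theta x_t)_b$ to an adjacent multiple of $\delta_0$.

While the flag is down, each counter is at most $K\|\hat\theta\|_1+n\delta_0\le n(K+\delta_0)$ in absolute value. The counters and the flag therefore take $O(m\log(n/\epsilon))$ bits, which is at most $M/2$ by assumption.

An episode is unflagged with probability $\kappa\ge1-2mpe^{-K^2/2}=1/2$. Conditionally on this event, the entries of $X$ are independent symmetric truncated Gaussians. They have variance at most $1$, and their mean absolute value $\beta$ satisfies

$$
\beta\ge\sqrt{2/\pi}\,\big(1-e^{-K^2/2}\big)\ge1/\sqrt2.
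$$

After an unflagged episode, index the label by $a\in\mathcal A$ and define

$$
\hat g_j=\frac1{\beta d}\sum_{a\in\mathcal A}\operatorname{sign}(X_{aj})(z_a-\hat y_a).
$$

The learner adds $\eta\hat g_j$ to $\hat\theta_j$ for $j\in\mathcal S$ and projects onto the unit ball.

**One episode.** Fix the current error $e=\theta-\hat\theta$, put $\bar\sigma^2=\sigma^2+\epsilon$, and condition on $J$ and on the episode being unflagged. We have

$$
z_a-\hat y_a=(Xe)_a+\zeta_a,\qquad \mathbb E[\zeta_a\mid X]=0,\qquad \mathbb E\zeta_a^2\le\sigma^2+n\delta_0^2=\bar\sigma^2.
$$

The summands in $\hat g_j$ are independent, so

$$
\mathbb E\hat g=e,\qquad
\mathbb E\|\hat g\|^2\le\|e\|^2+\frac{2p}{d}\big(\|e\|^2+\bar\sigma^2\big).
\tag{A.1}
$$

Let $D$ and $D'$ be the mean squared errors before and after the episode. Projection cannot increase the error, and each coordinate belongs to $\mathcal S$ with probability $k/p$. Hence

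$$
D'\le D-\frac{\kappa k}{p}\Big[2\eta D-\eta^2D-\frac{2p\eta^2}{d}(D+\bar\sigma^2)\Big].
$$

If $\eta\le d/(3p)$, then $\eta(1+2p/d)\le1$. With $\lambda=\kappa k\eta/p$ and $L=3p^2/(\kappa kd)$, we obtain

$$
D'\le(1-\lambda)D+\lambda^2L\bar\sigma^2\qquad\text{for }0<\lambda\le1/L.
\tag{A.2}
$$

**The step sizes.** First take $\lceil L\log(1/\epsilon)\rceil$ steps with $\lambda=1/L$. Since the initial error is at most $1$, this gives $D\le\epsilon+\bar\sigma^2\le2\bar\sigma^2$.

Next use $\lambda=2/t$ for $t=2L,2L+1,\dots$. The bound $D\le4L\bar\sigma^2/t$ holds at $t=2L$. If it holds at $t$, then (A.2) gives

$$
D'\le4L\bar\sigma^2\,\frac{t-1}{t^2}\le\frac{4L\bar\sigma^2}{t+1}.
$$

After $\lceil8L\bar\sigma^2/\epsilon\rceil$ such steps we have $D\le\epsilon/2$, and Markov's inequality gives $\epsilon$-accuracy. The total number of episodes is $O\big(L(\log(1/\epsilon)+\sigma^2/\epsilon)\big)$. Since $k\ge M/(4m)$, we have $L\le24mp^2/(dM)$. This proves Theorem 4.2.

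**Exact gradients.** Let $X_{\mathcal A}$ consist of the rows of $X$ indexed by $\mathcal A$. The negative gradient of $\|z-X_{\mathcal A}\hat\theta\|^2/(2d)$ has mean $e$ and second moment

$$
\|e\|^2+\frac{(p+1)\|e\|^2+p\sigma^2}{d}.
$$

It satisfies (A.1), even with $\sigma^2$ in place of $\bar\sigma^2$. The same argument applies with $\kappa=1$, $k=p$ and $L=3p/d$. This proves Theorem 4.1. ∎

## Appendix B. Proofs of the Technical Lemmas

We use two standard facts about relative entropy with respect to the standard Gaussian measure $\gamma$.

**(G1) Gaussian Brascamp–Lieb inequality** (Carlen and Cordero-Erausquin, 2009; Barthe et al., 2011). Let $E_i$ be finitely many subspaces of a Euclidean space, and let $c_i\ge0$ satisfy $\sum_ic_i\operatorname{Proj}_{E_i}\preceq\Lambda I$. For every probability measure $P$, with marginals $P^{E_i}$,

$$
\sum_ic_i\,\mathrm{KL}(P^{E_i}\,\|\,\gamma^{E_i})\le\Lambda\,\mathrm{KL}(P\,\|\,\gamma).
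$$

This is often stated with equality in the hypothesis. The form above follows by adding the eigenlines of $\Lambda I-\sum_ic_i\operatorname{Proj}_{E_i}$ to the family.

**(G2) Entropy contraction** (Stam, 1959; Gross, 1975). If $\xi\sim\gamma$ is independent of $V$ and $0<\lambda\le1$, then

$$
\mathrm{KL}\big(\operatorname{Law}(\sqrt\lambda V+\sqrt{1-\lambda}\,\xi)\,\|\,\gamma\big)\le\lambda\,\mathrm{KL}\big(\operatorname{Law}(V)\,\|\,\gamma\big).
$$

### B.1 Basic Properties of the Potential

The function $\Psi^+$ is continuous on a finite-dimensional simplex, so the convex hull of its graph is compact. The maximum defining $\overline\Psi$ is therefore attained. The function $\overline\Psi$ is bounded and upper semicontinuous, and it is the least concave majorant of $\Psi^+$. Every distribution on $\mathcal C$ has $v\le R^2$ and $w\le2R^2$.

Let $V$ be uniform on the open ball of radius $r$ around the origin, independently of $\theta\sim\nu$. The translates of this ball by points of $\mathcal C$ are disjoint. Each has volume at least $(2r/\sqrt p)^p$, the volume of the inscribed cube. The differential entropy of $\theta+V$ is therefore at least $H(\nu)+p\log(2r/\sqrt p)$.

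The total variance of $\theta+V$ is at most $w$, so its entropy is at most $\frac p2\log(2\pi ew/p)$. Since $\pi e/2<5$,

$$
H(\nu)\le\frac p2\log\frac{5w(\nu)}{r^2},\qquad
\Psi(\nu)\le\frac p4\log\frac{25w(\nu)}{r^2}.
\tag{B.1}
$$

The variance $v$ is concave in $\nu$. The right side below is thus a concave majorant of $\Psi^+$, which gives

$$
\overline\Psi(\nu)\le\frac p4\log\frac{25\big(v(\nu)+(p+1)r^2\big)}{r^2}.
\tag{B.2}
$$

By maximality, the balls of radius $2r$ around $\mathcal C$ cover $\mathcal B$. Hence $|\mathcal C|\ge(R/2r)^p$, and the uniform distribution $\nu_0$ on $\mathcal C$ satisfies

$$
\overline\Psi(\nu_0)\ge p\log\frac R{2r}-\frac p4\log\frac{2R^2}{r^2}=\frac p4\log\frac{R^2}{32r^2}.
\tag{B.3}
$$

### B.2 Proof of Lemma 5.5

Let $E\subset\mathcal C$ have positive probability, and put $\nu'=\nu(\cdot\mid E)$. For small $s>0$, the distribution $(\nu-s\nu')/(1-s)$ has the same support as $\nu$. Regularity gives

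$$
s\Psi(\nu')+(1-s)\Psi\Big(\frac{\nu-s\nu'}{1-s}\Big)\le\Psi(\nu).
$$

The function $\Psi$ is differentiable on distributions with this support. Expanding to first order in $s$ yields

$$
\Psi(\nu')-\Psi(\nu)-\mathrm D\Psi(\nu)[\nu'-\nu]\le0.
\tag{B.4}
$$

Write $y=\mathbb E_{\nu'}Y$ and $u=\mathbb E_{\nu'}U$. Direct calculation gives

$$
\begin{aligned}
H(\nu')-H(\nu)-\mathrm DH(\nu)[\nu'-\nu]&=-\mathrm{KL}(\nu'\|\nu)=\log\nu(E),\\
\mathrm Dw(\nu)[\nu'-\nu]&=w\,(y-1),\\
w(\nu')&=w\,(y-\|u\|^2).
\end{aligned}
$$

Substituting into (B.4), and using $-\log(1-x)\ge x$, we find

$$
-\log\nu(E)\ge\frac p4\Big[y-1-\log(y-\|u\|^2)\Big]\ge\frac p4\Big[\phi(y)+\frac{\|u\|^2}{y}\Big].
\tag{B.5}
$$

Both terms in the last bracket are nonnegative.

The function $\phi$ decreases on $(0,1]$ and increases on $[1,\infty)$. For either of the events $\{\phi(Y)\ge t,\ Y<1\}$ and $\{\phi(Y)\ge t,\ Y>1\}$, the conditional mean therefore satisfies $\phi(y)\ge t$. Applying (B.5) to each gives the first bound.

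For either of the events $\{\pm\langle U,f\rangle\ge t,\ Y\le2\}$, we have $\|u\|\ge t$ and $y\le2$. Applying (B.5) gives the second bound. ∎

### B.3 Proof of Lemma 5.6

Keep the notation of Lemma 5.5. Integrating its tail bounds gives, for $\|f\|\le1$,

$$
\mathbb E\phi(Y)\le\frac8p,\qquad
\mathbb E\big[\langle U,f\rangle^2\,\mathbb 1_{Y\le2}\big]\le\frac{16}p.
\tag{B.6}
$$

We will reveal a slightly perturbed version of the prediction $X\mu$ and bound the information in what remains of the label.

**Step 1: Geometry.** Put $\tau=\sqrt{w/p}$. In $\mathbb R^{p+1}$, define

$$
\hat\mu=\frac{(\mu,\tau)}{\|(\mu,\tau)\|},\qquad
\Delta=(\theta-\mu,-\tau),\qquad
\alpha=\langle\Delta,\h\mu\rangle,\qquad
\Delta^\perp=\Delta-\alpha\hat\mu .
$$

Thus $\alpha$ is the component of $\Delta$ along $\hat\mu$, and $\Delta^\perp$ is also the component of $(\theta,0)$ orthogonal to $\hat\mu$. Since $\|\theta\|\ge1/2$, $\|\mu\|\le1$ and $\tau\le1$, the Cauchy–Schwarz inequality gives

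$$
\|\Delta^\perp\|^2=\|\theta\|^2-\frac{\langle\theta,\mu\rangle^2}{\|\mu\|^2+\tau^2}
\ge\frac{\|\theta\|^2\tau^2}{\|\mu\|^2+\tau^2}\ge\frac w{8p}.
\tag{B.7}
$$

Regularity includes $w\ge pr^2$, so

$$
Y\le\frac{\|\Delta\|^2}{w}\le Y+\frac1p.
\tag{B.8}
$$

For every unit vector $f\in\mathbb R^{p+1}$, Cauchy–Schwarz and (B.6) give

$$
\mathbb E\big[\langle\Delta,f\rangle^2\,\mathbb 1_{Y\le2}\big]\le\frac{17w}p.
\tag{B.9}
$$

Let $\mathcal G=\{1/2\le Y\le2,\ \alpha^2\le w/4\}$. On this event, $\|\Delta^\perp\|^2\ge w/4$. Outside $[1/2,2]$ we have $\phi>0.19$. Since $p\ge16$, the inequality $\alpha^2>w/4$ implies $|\langle U,f\rangle|>1/4$, where $f$ consists of the first $p$ coordinates of $\hat\mu$. Lemma 5.5 therefore gives

$$
\nu(\mathcal G^c)\le4e^{-p/128}.
\tag{B.10}
$$

Write $\hat\Delta=\Delta^\perp/\|\Delta^\perp\|$. For a unit vector $f\perp\hat\mu$, we have $\langle\Delta^\perp,f\rangle=\langle\Delta,f\rangle$. Splitting according to $\mathcal G$ shows that

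$$
\big\|\mathbb E\,\hat\Delta\hat\Delta^{\mathsf T}\big\|_{\rm op}\le\frac{68}p+4e^{-p/128}\le\frac Cp.
\tag{B.11}
$$

We also need a radial estimate. Since $\phi'\le1$, equations (B.6) and (B.8) give $\mathbb E\phi(\|\Delta\|^2/w)\le9/p$. On $\mathcal G$,

$$
\log\frac{\|\Delta\|^2}{\|\Delta^\perp\|^2}\le\frac{\alpha^2}{\|\Delta^\perp\|^2}\le\frac{4\alpha^2}w.
$$

On $\mathcal G^c$, equations (B.7) and (B.8) bound the same logarithm by $\log(8p)+Y$. This is at most $\log(8p)+2+2\phi(Y)$, because $\log Y\le Y/2$. Combining these bounds with (B.6), (B.9) and (B.10),

$$
\mathbb E\left[\phi\Big(\frac{\|\Delta\|^2}w\Big)+\log\frac{\|\Delta\|^2}{\|\Delta^\perp\|^2}\right]
\le\frac{93}p+4\big(2+\log(8p)\big)e^{-p/128}\le\frac Cp.
\tag{B.12}
$$

**Step 2: Decomposing the information.** Append an independent standard Gaussian column to $X$, obtaining $\widetilde X\in\mathbb R^{m\times(p+1)}$. Set

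$$
G=\widetilde X\hat\mu,\qquad Z=\widetilde X(I-\hat\mu\hat\mu^{\mathsf T}).
$$

These are independent standard Gaussians in $\mathbb R^m$ and $\mathbb R^m\otimes\hat\mu^\perp$, respectively. By (3.2),

$$
z-\|(\mu,\tau)\|\,G_{\mathcal A}=V+\sigma\xi,
\qquad
V=\alpha G_{\mathcal A}+\|\Delta^\perp\|\,(Z\hat\Delta)_{\mathcal A}.
$$

The triple $(Q,J,G)$ is independent of $\theta$. Conditional mutual information is at most the expected divergence from any fixed reference law. Using the reference $\mathsf N(0,(w+\sigma^2)I_d)$ and then (G2), we obtain

$$
\begin{aligned}
I(\theta;Q,J,z)
&\le I(\theta;V+\sigma\xi\mid Q,J,G)\\
&\le\frac w{w+\sigma^2}\,\mathbb E\,\mathrm{KL}\big(P_{V\mid\theta,Q,J,G}\,\|\,\mathsf N(0,wI_d)\big)\\
&=\frac w{w+\sigma^2}\Big[\underbrace{I(V;Q\mid\theta,J,G)}_{\text{Term I}}
+\underbrace{\mathbb E\,\mathrm{KL}\big(P_{V\mid\theta,J,G}\,\|\,\mathsf N(0,wI_d)\big)}_{\text{Term II}}\Big].
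\end{aligned}
\tag{B.13}
$$

**Step 3: Analysis of Term I.** Let $E(\theta,J)=\operatorname{span}\{e_a\otimes\hat\Delta:a\in\mathcal A\}$. Given $(\theta,J,G)$, the vector $V$ is an invertible affine function of the projection of $Z$ onto this subspace. Moreover, $(\theta,J)$ is independent of $(Z,G,Q)$, and $P_{Z\mid G}=\gamma$. Therefore

$$
\text{Term I}=\mathbb E_{Q,G}\,\mathbb E_{\theta,J}\,
\mathrm{KL}\Big((P_{Z\mid Q,G})^{E(\theta,J)}\,\Big\|\,\gamma^{E(\theta,J)}\Big).
$$

Each index belongs to $\mathcal A$ with probability $d/m$. By (B.11),

$$
\mathbb E_{\theta,J}\operatorname{Proj}_{E(\theta,J)}
=\frac dm\,I_m\otimes\mathbb E\,\hat\Delta\hat\Delta^{\mathsf T}\preceq\frac{Cd}{mp}\,I.
$$

Apply (G1) to each conditional law $P_{Z\mid Q,G}$. Since

$$
\mathbb E\,\mathrm{KL}(P_{Z\mid Q,G}\,\|\,\gamma)=I(Z;Q\mid G)\le H(Q)\le M\log2,
$$

Term I is at most $CdM/(mp)$.

**Step 4: Analysis of Term II.** Given $(\theta,J,G)$, the law of $V$ is $\mathsf N(\alpha G_{\mathcal A},\|\Delta^\perp\|^2I_d)$. The formula for the divergence between Gaussians and (B.12) give

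$$
\begin{aligned}
\text{Term II}
&=\frac d2\,\mathbb E\left[\frac{\alpha^2+\|\Delta^\perp\|^2}w-1-\log\frac{\|\Delta^\perp\|^2}w\right]\\
&=\frac d2\,\mathbb E\left[\phi\Big(\frac{\|\Delta\|^2}w\Big)+\log\frac{\|\Delta\|^2}{\|\Delta^\perp\|^2}\right]\le\frac{Cd}p.
\end{aligned}
$$

Finally, $w/(w+\sigma^2)\le\min\{1,2R^2/\sigma^2\}$. Substituting into (B.13) proves the lemma and fixes the absolute constant $C_1$ in (5.1). ∎

### B.4 Proof of Lemma 5.7

Choose a decomposition $\nu=\sum_s\lambda_s\nu_s$ attaining $\overline\Psi(\nu)$, with all $\lambda_s>0$. Each component satisfies $\overline\Psi(\nu_s)=\Psi^+(\nu_s)$, since otherwise splitting it further would increase the value.

Generate an index $S$ with probabilities $\lambda_s$, then $\theta\sim\nu_S$, and then $O$ through the channel. Write $\nu_{s,O}$ for the posterior given $S=s$ and $O$. The law $\nu_O$ is a finite mixture of these posteriors, so

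$$
\mathbb E\,\overline\Psi(\nu_O)\ge\sum_s\lambda_s\,\mathbb E\big[\Psi^+(\nu_{s,O})\mid S=s\big].
$$

It suffices to show that each conditional expectation is at least $\Psi^+(\nu_s)-\delta'$.

If $\Psi(\nu_s)\le\psi_0$, this holds because $\Psi^+\ge\psi_0=\Psi^+(\nu_s)$ everywhere.

Suppose that $\Psi(\nu_s)>\psi_0$. Then (B.1) gives $w(\nu_s)\ge pr^2$. Also $\overline\Psi(\nu_s)=\Psi(\nu_s)$, so no decomposition of $\nu_s$ increases the average of $\Psi$. Thus $\nu_s$ is regular, and by hypothesis

$$
\mathbb E[H(\nu_{s,O})\mid S=s]\ge H(\nu_s)-\delta'.
$$

Concavity of $\log w$ gives $\mathbb E[\log w(\nu_{s,O})\mid S=s]\le\log w(\nu_s)$. Hence

$$
\mathbb E[\Psi^+(\nu_{s,O})\mid S=s]\ge\mathbb E[\Psi(\nu_{s,O})\mid S=s]\ge\Psi(\nu_s)-\delta'.
$$

This is the required bound. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 5.1

Draw $\theta$ uniformly from $\mathcal C$ and fix the learner's seed. All inequalities below hold for each seed and can then be averaged.

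In every episode, reveal $(Q,J,z)$, where $Q=Q_{nm}$ is the working memory after the last nonzero input. The final memory $Q_T$ is determined by $Q$, $J$ and the earlier record. These observations therefore determine the learner's record and its output.

Given the earlier observations, $Q$ is a fixed function of the fresh matrix $X$ with at most $2^M$ values. Let $\nu_i$ be the posterior after $i$ episodes. Applying Lemmas 5.6 and 5.7 conditionally in each episode gives

$$
\mathbb E\,\overline\Psi(\nu_N)\ge\overline\Psi(\nu_0)-N\delta.
\tag{C.1}
$$

**Part (i).** Combining (C.1) with (B.2), (B.3) and Jensen's inequality,

$$
\mathbb E\,v(\nu_N)\ge\frac{R^2}{800}e^{-4N\delta/p}-(p+1)r^2.
\tag{C.2}
$$

The left side is the Bayes risk, so it is at most the learner's worst-case risk on $\mathcal B$. The quantity $\delta$ does not depend on $r$. Letting $r\to0$ proves (i).

**Part (ii).** Choose $r$ so that $(p+1)r^2=\epsilon$. After the last episode, reveal one more bit, which says whether $\|\hat\theta-\theta\|^2\le\epsilon$. This channel carries at most $\log2$ of information under every prior. By Lemma 5.7, it lowers the expected potential by at most $\log2$.

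Let $P_{\rm succ}$ be the probability of success. On success, the new posterior is supported in a ball of radius $\sqrt\epsilon$, so $v\le\epsilon$. On failure, $v\le R^2$. By (B.2), the final expected potential is at most

$$
\frac p4\left[\log\frac{50R^2}{r^2}-P_{\rm succ}\log\frac{R^2}\epsilon\right].
$$

Comparing with (B.3) and (C.1), and using $p\ge16$,

$$
P_{\rm succ}\log\frac{R^2}\epsilon\le\log1600+\frac4p(N\delta+\log2)\le8+\frac{4N\delta}p.
$$

After averaging over the seed, $P_{\rm succ}\ge1/2$. Rearranging proves (ii). ∎

### C.2 Proof of Theorem 5.2

Take $\epsilon_0=e^{-38}$. Every ball in Theorem 5.1 lies in the unit ball.

First choose $R=1/4$. Then $\log(R^2/\epsilon)-16\ge\frac12\log(1/\epsilon)$, so Theorem 5.1(ii) gives

$$
N\ge\frac1{16C_1}\cdot\frac{mp^2}{d(M+m)}\log\frac1\epsilon.
$$

If $\sigma>0$, also choose $R^2=e^{17}\epsilon\le1/16$. Then $N\delta\ge p/8$, which gives

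$$
N\ge\frac1{16e^{17}C_1}\cdot\frac{mp^2}{d(M+m)}\cdot\frac{\sigma^2}\epsilon.
$$

Averaging the two bounds and using $p=n^2$ completes the proof. ∎

### C.3 Proof of Proposition 5.4

Use the uniform prior on $\mathcal C$ with $R=1/4$ and $(p+1)r^2=R^2/(1600e)$. By (C.2), for every integer $0\le i\le p/(4\delta)$,

$$
\mathbb E\,v(\nu_i)\ge\frac{R^2}{1600e}.
$$

The inputs of episode $i+1$ are independent of $\theta$ and of the past. Even when all these inputs are available, the least possible prediction error is

$$
\mathbb E\operatorname{tr}\big(X_{\mathcal A}\operatorname{Cov}(\nu_i)X_{\mathcal A}^{\mathsf T}\big)=d\,\mathbb E\,v(\nu_i).
$$

Summing over these episodes gives the lower bound on average over the prior, and hence for some $\theta$.

For exact gradients and $\sigma=0$, use the constant step $\eta=d/(3p)$ from Appendix A.2. The mean squared error after $i$ episodes is at most $(1-d/(3p))^i$. It equals the expected prediction error per output in the next episode, and its sum over $i\ge0$ is at most $3p/d$. ∎
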